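# Spatial Smoothing and the Nugget Effect: a Short Proof by Two Random Sites

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Tjøstheim and Yao (2008) found the asymptotic bias and variance of a local linear time series estimator before and after smoothing over space. We derive their three variance formulae from one identity, obtained by drawing two sites from the smoothing weights and asking whether they coincide. As in the original, the result for the smoothed estimator assumes a uniform expansion of the initial estimators. We make explicit what the original argument uses tacitly: chiefly, that the design is regular at the scale of the bandwidth and, when the regressor has a nugget effect, that the relative error of the expansion is nearly the same at all sites. At a single site we prove the expansion, under mixing and a density or bandwidth condition. Examples show that none of these three supplementary conditions can simply be omitted.

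*Keywords:* Fixed-domain asymptotics; Local linear regression; Nugget effect; Spatio-temporal processes; Variance reduction

## 1 Introduction

The aim of this note is a short proof of the main result of Lu, Tjøstheim and Yao (2008, Theorem 2), a paper we refer to as LTY. A regression function is estimated from the time series at each site, and the estimates are then averaged over a shrinking neighbourhood. The theorem gives the bias and variance in three cases: without averaging, with averaging when the regressor has a nugget effect, and with averaging when it has none.

The proof sketched by LTY replaces the normalising constant of the weights by its limit. It then evaluates a double sum over sites against the sampling intensity, once for each kind of regressor, and leaves the unsmoothed estimator to a separate argument. We keep the weights as a probability distribution and draw two sites from it. Both are close to the target, so the covariance of their errors depends asymptotically only on whether they are equal. This yields the three variances at once, and no double sum has to be approximated by an integral. The sampling intensity enters the variance only through the probability of drawing the same site twice.

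We obtain the same constants as LTY. However, their printed hypotheses are too weak on the most liberal reading, as section 3.3 shows, so we state them in the form that the original argument needs. Remark 1 lists the differences, including the form of the error term when a leading variance constant vanishes. No result of LTY is used.

The two-step estimator was studied for linear models by Zhang *et al.* (2003) and for varying coefficient models by Lu *et al.* (2009). Separating equal from unequal sites is already part of LTY's calculation; the simplification lies in how the two parts are evaluated. The resulting identity is a relative of the classical variance formula for an average of equicorrelated variables (see, e.g., Kish 1965). Similar two-term variances and rates occur for functional data in Zhang and Wang (2016) and Dette and Hu (2026).

## 2 Model and estimators

### 2.1 Spatio-temporal model

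For sites $s$ in a bounded set $\mathcal S\subset\mathbb R^2$, let

$$Y_t(s)=m\{s,X_t(s)\}+\varepsilon_t(s),\qquad t=1,2,\dots,\tag{2.1}$$

where $X_t(s)\in\mathbb R^d$ has density $p(s,\cdot)$. The series at each site is strictly stationary, and the joint law of the regressors at two sites does not depend on $t$. The noise satisfies two conditions.

**A1** The fields $\varepsilon_t(\cdot)$ are i.i.d. with mean zero. Each is independent of $\{X_j(\cdot),\,j\le t;\ Y_j(\cdot),\,j<t\}$.

**A2** Their covariance is $\Gamma(s,s')=\Gamma_1(s,s')+\sigma_2^2(s)I(s=s')$, with $\Gamma_1$ and $\sigma_2^2$ continuous.

Fix an interior site $s_0$ and a point $x$ with $p_0=p(s_0,x)>0$. We suppose that $p(s_0,\cdot)$ is continuous at $x$, and that $m(s,\cdot)$ has a continuous Hessian $\ddot m(s,\cdot)$. Put $\sigma_1^2=\Gamma_1(s_0,s_0)$ and $\sigma^2=\sigma_1^2+\sigma_2^2(s_0)$.

### 2.2 Two estimators for $m$

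Let $K$ and $W$ be kernels on $\mathbb R^d$ and $\mathbb R^2$, with bandwidths $h$ and $b$. Write $R(K)=\int K^2$ and $\Sigma_K=\int yy^\tau K(y)\,dy$, and likewise for $W$. Put $k_t(s)=h^{-d}K[\{X_t(s)-x\}/h]$. The initial estimator $\widehat m(s,x)$ is the value of $a$ in the minimiser of

$$\sum_{t=1}^T[Y_t(s)-a-a_1^\tau\{X_t(s)-x\}]^2k_t(s).\tag{2.2}$$

Given data at distinct sites $s_1,\dots,s_N$, which may depend on $N$, the smoothed estimator is

$$\widetilde m(s_0,x)=\sum_{n=1}^Nw_n\widehat m(s_n,x),\qquad w_n=\frac{W\{(s_n-s_0)/b\}}{\sum_jW\{(s_j-s_0)/b\}}.\tag{2.3}$$

We call $s_n$ *active* if $w_n>0$. Define

$$Z(s)=\frac1{Tp(s,x)}\sum_{t=1}^T\varepsilon_t(s)k_t(s),\qquad \mu_1(s)=\tfrac12\operatorname{tr}\{\ddot m(s,x)\Sigma_K\}.\tag{2.4}$$

The expansion that LTY assume in part (ii) of their theorem is

$$\widehat m(s,x)-m(s,x)=Z(s)\{1+r(s)\}+h^2\mu_1(s)\{1+r'(s)\},\qquad r(s),\,r'(s)=o_P(1).\tag{2.5}$$

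It holds *uniformly* if the maximum of $|r|+|r'|$ over the active sites is $o_P(1)$. Identities involving the estimators are understood to hold with probability tending to one.

## 3 Variance reduction

We let $T,N\to\infty$ and use the following conditions.

**A3** The sites are nonrandom. For some $f$, positive and continuously differentiable near $s_0$,

$$Q(\phi)\equiv\frac1{Nb^2}\sum_{n=1}^N\phi\Big(\frac{s_n-s_0}b\Big)=\int\phi(z)f(s_0+bz)\,dz+o(1)$$

for $\phi=W$, $W^2$ and $zz^\tau W$. The same holds with error $o(b)$ for $\phi=zW$.

**A4** $W$ is a square integrable density with bounded support and mean zero; $b\to0$ and $Nb^2\to\infty$.

**A5** $\{X_t(s_0)\}$ is $\alpha$-mixing, with $\sum_j\alpha(j)^{1-2/\delta}<\infty$ for some $\delta>2$.

**A6** $K$ is a square integrable density with bounded support and mean zero; $h\to0$ and $Th^d\to\infty$.

**A7** Either the pairs $\{X_1(s_0),X_j(s_0)\}$, $j\ge2$, have densities that are uniformly bounded on a neighbourhood of $(x,x)$, or $K$ is bounded and $Th^{d(2-2/\delta)}\to\infty$.

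Condition A3 says that sums over sites may be replaced by integrals. On a regular grid with Lipschitz $W$ the error is $O\{(Nb^2)^{-1/2}\}$, so A3 holds if $Nb^4\to\infty$. For independent sites with density $f$ and bounded $W$, Chebyshev's inequality gives the same error in probability. Conditions A5 and A7 serve only to derive the expansion at $s_0$.

### 3.1 Bias and variance

Following LTY, we consider two kinds of regressor. With a nugget effect, the joint density of $X_t(s)$ and $X_t(s')$ has a finite limit:

$$p(s,s';y,y')\to q\quad\text{as }(s,s',y,y')\to(s_0,s_0,x,x),\ s\ne s'.\tag{3.1}$$

Without one, there are constants $\eta\to0$ such that, for all active $s$ and $s'$,

$$\big|E\{k_t(s')\mid X_t(s)\}/k_t(s)-1\big|\le\eta\quad\text{a.s. on }\{k_t(s)>0\}.\tag{3.2}$$

Let $\nabla$ denote differentiation in $s$ at $s_0$, with $x$ fixed, and put

$$\mu_2=\operatorname{tr}\Big[\Big\{\tfrac12\nabla^2m+\frac{\nabla f\,(\nabla m)^\tau}{f(s_0)}\Big\}\Sigma_W\Big],$$

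$$\nu_1^2=\frac{\sigma^2R(K)}{p_0},\qquad \nu_2^2=\frac{h^d\sigma_1^2q}{p_0^2}+\frac{\sigma^2R(W)R(K)}{Nb^2p_0f(s_0)},\qquad \nu_3^2=\frac{\sigma_1^2R(K)}{p_0}.$$

Below, $\xi$ denotes a sequence of random variables with mean 0 and variance 1, which may differ between statements.

**Theorem 1.** Assume A1, A2 and A6.

(i) Suppose that (2.5) holds at $s_0$, or else that A5 and A7 hold. Then, with $\nu=\nu_1$ and $\lambda=1$,

$$\widehat m(s_0,x)-m(s_0,x)=h^2\{\mu_1(s_0)+o_P(1)\}+(Th^d)^{-1/2}\{\nu\xi+o_P(\lambda)\}.\tag{3.3}$$

(ii) Suppose that A3 and A4 hold and that (2.5) holds uniformly. Let $p(\cdot,\cdot)$ be continuous at $(s_0,x)$, $\mu_1$ continuous at $s_0$, and $m(\cdot,x)$ twice continuously differentiable near $s_0$. Then

$$\widetilde m(s_0,x)-m(s_0,x)=h^2\{\mu_1(s_0)+o_P(1)\}+b^2\{\mu_2+o(1)\}+(Th^d)^{-1/2}\{\nu\xi+o_P(\lambda)\}\tag{3.4}$$

in each of the following cases.

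(a) Under (3.1), with $\nu=\nu_2$ and $\lambda^2=h^d+(Nb^2)^{-1}$, provided that $r(s)$ is common to the active sites or, more generally, that

$$\max_{s,s'\text{ active}}|r(s)-r(s')|=o_P(\lambda).\tag{3.5}$$

(b) Under (3.2), with $\nu=\nu_3$ and $\lambda=1$.

Whenever $\lambda=O(\nu)$, the term $\nu\xi+o_P(\lambda)$ in (3.3) and (3.4) may be written as $\nu\xi\{1+o_P(1)\}$.

**Remark 1.** (i) Three points of the original argument are made explicit here.

- LTY state their design condition for fixed sets, but apply it to windows of radius $O(b)$. Our A3 is the form they apply.
- They take a single factor $1+o_P(1)$ outside the spatial average of (2.5). Condition (3.5) is used only to justify that step, and is automatic when $\lambda=1$.
- They state (2.5) without proof. Part (i) either accepts it or replaces it by A5 and A7.

We also follow their calculation in taking the limits (3.1) and (3.2) to be uniform, the kernels square integrable, $\mu_1$ continuous, the two-site laws free of $t$, and A1 valid at $t=1$. Their moment condition on $X_t(s)$ is not needed, and part (ii) uses no mixing.

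(ii) LTY write the noise term in the product form $\nu\xi\{1+o_P(1)\}$. For $\sigma>0$, the condition $\lambda=O(\nu)$ always holds in (i). It holds in (a) if $\sigma_1^2q>0$ or $Nb^2=O(h^{-d})$, and in (b) if $\sigma_1>0$. The additive form also covers the degenerate cases. For instance, if $\sigma_1=0<\sigma$ in (b), the product form would leave no noise term at all.

**Proof of Theorem 1.** In part (i), regard $s_0$ as the only active site, with weight one. Let $S$ and $S'$ be drawn from the weights, independently of each other and of the data. In part (ii) both lie within $O(b)$ of $s_0$, so every $o(1)$ below that comes from continuity is uniform over their values. Put

$$\bar Z=\sum_nw_nZ(s_n),\qquad \rho=P(S=S')=\sum_nw_n^2,\qquad \gamma=h^dE\{k_t(S)k_t(S')I(S\ne S')\}.$$

*Variance.* By A1, the contributions of different times to $\bar Z$ have mean zero and are uncorrelated, and

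$$TE\bar Z^2=E\Big\{\frac{\Gamma(S,S')}{p(S,x)p(S',x)}\,k_t(S)k_t(S')\Big\}.$$

By A2, the fraction equals $\sigma^2/p_0^2+o(1)$ if $S=S'$, and $\sigma_1^2/p_0^2+o(1)$ otherwise. Also $k_t\ge0$ and

$$h^dEk_t(s)^2=\int K(y)^2p(s,x+hy)\,dy=p_0R(K)+o(1).$$

Hence

$$\boxed{\,Th^dE\bar Z^2=\rho\{\nu_1^2+o(1)\}+\gamma\{\sigma_1^2/p_0^2+o(1)\}.\,}\tag{3.6}$$

In part (i), $\rho=1$ and $\gamma=0$. In part (ii),

$$\rho=\frac{Q(W^2)}{Nb^2Q(W)^2}\sim\frac{R(W)}{Nb^2f(s_0)}\to0.$$

Under (3.1), $Ek_t(s)k_t(s')$ for $s\ne s'$ is an average of the joint density near $(x,x)$, so $\gamma=h^d\{q+o(1)\}$. Under (3.2), conditioning on $X_t(s)$ shows that it equals $\{1+O(\eta)\}Ek_t(s)^2$, so $\gamma=p_0R(K)+o(1)$.

In all three cases, then, (3.6) equals $\nu^2+o(\lambda^2)$, and its square root is $\nu+o(\lambda)$. Taking $\xi$ to be $\bar Z$ standardised (any standardised variable if $\bar Z=0$), we obtain

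$$(Th^d)^{1/2}\bar Z=\nu\xi+o_P(\lambda),\qquad \nu=O(\lambda).\tag{3.7}$$

*Remainder.* Fix an active site $s_*$. The weighted average of the right side of (2.5) is

$$h^2\{\mu_1(s_0)+o_P(1)\}+\bar Z+\Big[r(s_*)\bar Z+\sum_nw_nZ(s_n)\{r(s_n)-r(s_*)\}\Big].$$

Since $EZ(s)^2=O\{(Th^d)^{-1}\}$ uniformly, $\sum_nw_n|Z(s_n)|=O_P\{(Th^d)^{-1/2}\}$. The bracket is therefore $o_P\{\lambda(Th^d)^{-1/2}\}$, by (3.5) and (3.7). This proves (i) under (2.5). Under A5 and A7, combine (3.7) with Lemma 1 below.

*Bias.* In part (ii), the weighted average of the left side of (2.5) is $\widetilde m(s_0,x)-Em(S,x)$. By A3 and A4,

$$E(S-s_0)=\frac{bQ(zW)}{Q(W)}=\frac{b^2\Sigma_W\nabla f}{f(s_0)}+o(b^2),\qquad E(S-s_0)(S-s_0)^\tau=b^2\Sigma_W+o(b^2).$$

Taylor's formula gives $Em(S,x)=m(s_0,x)+b^2\{\mu_2+o(1)\}$, which proves (3.4).

*Product form.* If $\lambda=O(\nu)$, the noise term is $\nu(\xi+e)$ with $e=o_P(1)$. Choose positive constants $a\to0$ with $P(|e|>a)\to0$, and put $e'=eI(|e|\le a)$. Take an event $F$ of probability $a$, which exists because the regressor has a density. Then $\zeta=\xi+e'-I_F\,Ee'/a$ has mean zero, equals $\xi+e$ with probability tending to one, and satisfies $\|\zeta-\xi\|_2\le a+a^{1/2}$. Use $\zeta/\|\zeta\|_2$ as the new $\xi$. ∎

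**Remark 2.** Identity (3.6) needs none of A3, (3.1) and (3.2). It holds for any nonrandom probability weights whose support shrinks to $s_0$. By the Cauchy–Schwarz inequality, $0\le\gamma\le p_0R(K)+o(1)$. Cases (a) and (b) are thus the two ends of the range that (3.6) covers.

### 3.2 Expansion at one site

This subsection is needed only if (2.5) is not accepted at $s_0$. The algebra is standard (Fan and Gijbels 1996), and the truncation follows the usual proof of weak laws for uniformly integrable dependent variables (cf. Andrews 1988).

**Lemma 1.** Under A1, A2 and A5–A7,

$$\widehat m(s_0,x)-m(s_0,x)=Z(s_0)+h^2\{\mu_1(s_0)+o_P(1)\}+o_P\{(Th^d)^{-1/2}\}.$$

**Proof.** Omit $s_0$ and put $u_t=(X_t-x)/h$. For a polynomial $g$, let $V_t=k_tg(u_t)$. We first show that

$$T^{-1}\sum_tV_t\to p_0\int gK\quad\text{in probability}.\tag{3.8}$$

The mean has this limit. For the fluctuation we use Davydov's inequality (Fan and Yao 2003, section 2.6): if $U$ and $V$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then $|\mathrm{Cov}(U,V)|\le8\alpha^{1-2/c}\|U\|_c\|V\|_c$ for $2<c\le\infty$. Under the second alternative in A7, taking $c=\delta$ bounds the variance of the average by $O(T^{-1}h^{-d(2-2/\delta)})=o(1)$.

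Under the first alternative, let $B_1,\dots,B_J$ be the averages of $V_t$ over consecutive blocks of length $L=\lceil h^{-d}\rceil$, where $J=\lfloor T/L\rfloor\to\infty$. Since $EV_t^2=O(L)$ and $E|V_tV_{t'}|=O(1)$ uniformly for $t\ne t'$, we have $EB_j^2\le C$. Truncating $B_j$ at level $M$ and taking $c=\infty$ gives

$$E\Big|J^{-1}\sum_jB_j-EV_1\Big|\le\frac{2C}M+M\Big\{\frac{1+16\sum_j\alpha(j)}J\Big\}^{1/2}.$$

Let $J\to\infty$ and then $M\to\infty$. The incomplete last block contributes $O(L/T)=o(1)$ in mean, so (3.8) follows.

Now put $z_t=(1,u_t^\tau)^\tau$, $H=T^{-1}\sum_tk_tz_tz_t^\tau$ and $e_1=(1,0,\dots,0)^\tau$. The fit (2.2) reproduces affine functions, so Taylor's formula gives

$$\widehat m-m=e_1^\tau H^{-1}\,\frac1T\sum_tk_tz_t\{\varepsilon_t+\tfrac12h^2u_t^\tau\ddot m\,u_t+o(h^2)\},$$

with $o(h^2)$ uniform over the terms with $k_t>0$. By (3.8), $H$ tends in probability to the invertible matrix $p_0\operatorname{diag}(1,\Sigma_K)$. Thus $e_1^\tau H^{-1}=e_1^\tau/p_0+o_P(1)$.

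The vector $T^{-1}\sum_tk_tz_t\varepsilon_t$ has uncorrelated terms of mean zero, so it is $O_P\{(Th^d)^{-1/2}\}$. Its first coordinate is $p_0Z$. The remaining terms contribute $h^2\{\mu_1+o_P(1)\}$, by (3.8). ∎

### 3.3 Role of the conditions

The following examples explain the three points in Remark 1(i); they play no part in the proof. In each, $d=1$, $x=0$, $K$ is uniform on $[-1,1]$ and $W$ is Lipschitz.

**Example 1** (convergence of the design on fixed sets cannot replace A3). Let $X_t(s)=X_t$ and $\varepsilon_t(s)=\varepsilon_t$ be independent standard normal variables, and let $m(s,\cdot)$ equal the first coordinate of $s$. Take $b=N^{-1/3}$, $h=N^{-1}$ and $T=N^3$. Then (3.2) holds. So does (2.5), with a common $r$, by Lemma 1 and the central limit theorem.

Draw the sites independently and uniformly from a square, so that their frequency in each fixed set converges almost surely. By the central limit theorem, $\sum_nw_nm(s_n,0)-m(s_0,0)$ has exact order $N^{-1/2}$ in probability, and hence so does the error of $\widetilde m$. But (3.4) would make that error $o_P(N^{-2/3})$.

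**Example 2** (A5 alone does not give part (i)). Let $X_t$ be the stationary Markov chain on $[-1,1]$ that stays at $y$ with probability $a(y)=1-|y|^{1/2}$, and is otherwise redrawn from the density $\frac34|y|^{1/2}$. Its marginal law is uniform. Take the noise independent of the chain.

For such chains, Lemma 2 of Doukhan *et al.* (1994) bounds the $j$th $\beta$-mixing coefficient, and hence $\alpha(j)$, by $3E\{a(X_1)^{\lfloor j/2\rfloor}\}$. This is $O(j^{-2})$, so A5 holds with $\delta=6$. With $h=T^{-3/4}$, A6 holds too. Yet the probability of any observation in $[-h,h]$ is at most $h+Th^{3/2}\to0$, so (2.2) does not even determine an estimator.

**Example 3** ((3.5) cannot be omitted in case (a)). Let $m\equiv0$, and let the sites carry independent stationary copies of the following process. The $\varepsilon_t$ are independent fair signs. The regressor runs in cycles, each starting with a fresh standard normal value $V$. With probability $\min\{(|V|-1)_+,1\}$ the cycle ends at once. Otherwise it is $(V,-V)$ or $(V,-V,V,-V)$, according as the noise at its first instant is $-1$ or $+1$.

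The cycle lengths are bounded and aperiodic, so the process is geometrically mixing. Conditions A1, A2 and (3.1) hold, with $\Gamma_1=0$. Take $h=T^{-0.9}$, $b^2=T^{-0.1}$ and a regular grid of $N\asymp T^{0.3}$ sites. Then A3 holds and $\rho\asymp\lambda^2\asymp T^{-0.2}$.

Let $n$ be the integer part of $T$ divided by the mean cycle length. By Hoeffding's inequality, the number of cycles completed is within $T^{0.55}$ of $n$ at every site, with probability tending to one. Since $NhT^{0.55}\to0$, we may assume that at each site the observations in $[-h,h]$ are exactly those of the $J$ cycles with $|V|\le h$ among the first $n$ full cycles. Here $J$ is binomial with mean of order $T^{0.1}$.

Let $L$ be the total length of these cycles and $A$ the sum of their errors. Their regressor values are symmetric about zero, so $\widehat m=A/L=Z\cdot2Thp_0/L$. By Chernoff's bound, $L/(2Thp_0)\to1$ in probability, uniformly over the sites. Thus (2.5) holds uniformly.

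Given the cycle lengths, $A$ has mean $D=L-3J$, which is a sum of $J$ independent fair signs. As $2J\le L\le4J$ and $E(A^2\mid J)=3J$, for $J\ge1$ we have

$$E\Big(\frac AL\,\Big|\,J\Big)=E\Big(\frac D{3J}-\frac{D^2}{3JL}\,\Big|\,J\Big)\le-\frac1{12J},\qquad E\Big(\frac{A^2}{L^2}\,\Big|\,J\Big)\le\frac1J.$$

Set $A/L=0$ when $J=0$. These ratios are i.i.d. over sites, so their weighted average has mean below $-cT^{-0.1}$ for some $c>0$, and standard deviation $O(T^{-0.15})$. But (3.4) would make it $o_P(T^{-0.1})$.
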